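# Skew-bisubmodular function minimization with $O(n^2\log n)$ evaluations for arbitrary given skews

Claude

*Autonomous unpublished manuscript*

**Abstract** Fujishige and Tanigawa (Math Program 171:87–114, 2018) showed how to minimize a skew-bisubmodular function on $n$ elements, each with its own skew ratio, using $O(\beta^2n^7\log\beta n)$ function evaluations and $O(n^2)$ submodular function minimizations, where $\beta$ is the largest ratio. We give a deterministic strongly polynomial cutting-plane algorithm that uses $O(n^2\log n)$ evaluations and $O(n^4\log^2n)$ arithmetic operations, whatever the ratios are. Function values are only added, subtracted and compared. The ratios must be supplied, but only to within a factor $1+n^{-c_0}$ for an absolute constant $c_0$. We also show that inverse polynomial precision is necessary: if the ratios are known only to within a factor $1+\varepsilon$, where $0<\varepsilon\le1$, the number of evaluations must grow exponentially in $\varepsilon^2n$.

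**Keywords** Skew-bisubmodular functions · Oracle complexity · Cutting-plane methods · Strongly polynomial algorithms

**Mathematics Subject Classification** 90C27 · 68Q25 · 68W40

## 1 Introduction

Skew bisubmodularity was found by Huber, Krokhin and Powell [7] in their classification of finite-valued constraint satisfaction problems on three labels. Fujishige, Tanigawa and Yoshida [5] then allowed each element to have its own skew. We work with this general form.

Let $V$ be a set of $n\ge2$ elements and let $W=\{v^+,v^-\mid v\in V\}$. A *signed set* is a subset of $W$ containing at most one copy of each $v$, and $3^V$ is the family of signed sets. Fix weights $\alpha^+(v)\ge\alpha^-(v)>0$ for $v\in V$. For $X,Y\in3^V$ and $t\in[0,1)$, form $X\cup_tY$ from $X\cup Y$ as follows: whenever both copies of $v$ are present, delete $v^-$, and also delete $v^+$ unless $\alpha^-(v)/\alpha^+(v)\le t$. A function $f\colon3^V\to\mathbb R$ is *$\alpha$-bisubmodular* if

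$$f(X)+f(Y)\ge f(X\cap Y)+\int_0^1f(X\cup_tY)\,dt\qquad(X,Y\in3^V).\tag{1}$$

We call $\alpha^+(v)/\alpha^-(v)$ the *skew ratio* of $v$ and write $\beta$ for the largest ratio. Bisubmodularity is the case $\beta=1$.

For bisubmodular functions, Fujishige and Iwata [3] gave a weakly polynomial combinatorial minimization algorithm, and McCormick and Fujishige [12] gave strongly polynomial and fully combinatorial ones. Huber and Krokhin [6] handled a common skew ratio by convex optimization. For general $\alpha$, the main theorem of Fujishige and Tanigawa [4] gives a combinatorial algorithm with running time

$$O\bigl(n^2(n^5\,\mathrm{EO}\,\beta^2\log\beta n+\mathrm{SFM}(n))\bigr),$$

where EO is the time for one evaluation and $\mathrm{SFM}(n)$ the time for one submodular function minimization. This bound can be exponential in the encoding length of $\alpha$. For integer weights at most $U$, one can instead apply Jiang's method [9] to the convex extension of $f$. That takes $O(n^3\log\log n/\log n+n^2\log U)$ evaluations in polynomial time, or $O(n^2\log nU)$ evaluations in exponential time.

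More is known for ordinary submodular functions. Ene and Nguyen [2] recently gave a strongly polynomial algorithm with $O(n^2\log n)$ evaluations in exact real arithmetic. Kamiyama [10] obtained running time $O(n^5\mathrm{EO}+n^6)$ using only additions, subtractions and comparisons.

In this paper we minimize $\alpha$-bisubmodular functions deterministically in time

$$O(n^2\log n\cdot\mathrm{EO}+n^4\log^2n),$$

with absolute constants, provided that the skew ratios are given to inverse polynomial relative precision (Theorem 3). This removes the dependence on $\beta$ and attains the evaluation bound of [2] on the whole class. Function values are never multiplied or divided. Theorem 4 shows that inverse polynomial precision is also necessary. Thus the number of significant bits of each ratio needed for polynomial-time minimization is $\Theta(\log n)$. Unlike the algorithm of [4], ours is a cutting-plane method and uses linear algebra on auxiliary numbers. On ordinary submodular functions its arithmetic cost is higher than that of [2].

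There are three obstacles.

1. The usual volume bound for a cutting-plane method depends on $\beta$ and on the range of $f$. We use one coordinate for each element of $W$ and query only at points far from the hyperplanes on which the greedy ordering changes. Every cut then misses a minimizer by a margin depending on $n$ alone.

2. Strongly polynomial algorithms descending from [8], including [2, 12], aggregate elements. As observed in [4], aggregation does not carry over to the skew case. We leave $f$ unchanged and identify only coordinates of the search space. In particular, $u^+$ and $v^+$ can be identified while $u^-$ and $v^-$ remain separate.

3. Close or extreme ratios produce coefficients that cannot be resolved from approximate data, and these may multiply very large function values. We omit such terms. To justify the resulting cut, we apply the greedy inequality to an ordering that depends on the unknown minimizer and appears only in the proof.

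Our barrier is a combination of Vaidya's volumetric barrier [14] and the logarithmic barrier, as in [11]. The use of a constant coefficient, with all cuts kept in a single run, is due to Ene and Nguyen [2]. We include an analysis in rational arithmetic of the version we need.

Section 2 recalls the greedy inequality. Section 3 develops the cutting-plane procedure, and Sect. 4 uses it to minimize $f$. Section 5 proves the lower bound.

## 2 Definitions and preliminaries

For $a=v^\sigma\in W$ put $\bar a=v^{-\sigma}$ and $\rho(a)=\alpha^{-\sigma}(v)/\alpha^\sigma(v)$, so that $\rho(a)\rho(\bar a)=1$. For $X\in3^V$, let $\chi_X^\alpha\in\mathbb R^V$ have entry $\sigma\alpha^\sigma(v)$ if $v^\sigma\in X$, and entry $0$ if $X$ contains no copy of $v$.

A *signed ordering* is a sequence $(a_1,\dots,a_n)$ containing exactly one copy of each $v\in V$. Its prefixes are $C_j=\{a_1,\dots,a_j\}$ for $0\le j\le n$. The following is the only property of $f$ used by the algorithm.

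**Theorem 1** ([5]; see also [4, Sect. 2]) *Let $f$ be $\alpha$-bisubmodular. Given a signed ordering, define $u\in\mathbb R^V$ by $u(v)=\sigma(f(C_j)-f(C_{j-1}))/\alpha^\sigma(v)$ when $a_j=v^\sigma$. Then $\langle u,\chi^\alpha_X\rangle\le f(X)-f(\emptyset)$ for every $X\in3^V$.*

For the analysis we fix a minimizer $X^*$ of $f$, with characteristic vector $x^*\in\{0,1\}^W$. Let $\widehat W=W\cup\{\top,\bot\}$, with the conventions

$$x^*(\top)=1,\qquad x^*(\bot)=0,\qquad\bar\top=\bar\bot=\bot,\qquad\rho(\top)=\rho(\bot)=1.$$

Every signed ordering is extended by $a_0=\top$ and $a_{n+1}=\bot$. Define

$$\xi(a)=x^*(a)-\rho(a)x^*(\bar a)\qquad(a\in\widehat W).$$

For $X=X^*$, Theorem 1 reads $\sum_{j=1}^n\xi(a_j)(f(C_j)-f(C_{j-1}))\le f(X^*)-f(\emptyset)$. Summing by parts, we get for every signed ordering

$$\sum_{j=0}^n\bigl(\xi(a_j)-\xi(a_{j+1})\bigr)\bigl(f(C_j)-f(X^*)\bigr)\le0.\tag{2}$$

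For an affine function $\ell$, let $\|\ell\|$ be the sum of the absolute values of its coefficients, including the constant term. Note that $|\ell(x^*)|\le\|\ell\|$. A power of two may have a negative exponent. Comparisons count as arithmetic operations.

## 3 Cutting-plane procedure

This section does not involve $f$. Let $d\ge2$ and $0<\kappa\le1/2$, and let $x^*$ be any unknown point of $[0,1]^d$. Put $\tau=1/20$ and $\omega=1/400$.

### 3.1 Algorithm description

We keep a list of affine functions $s_i$, with gradients $-g_i$, and a point $c$ of $D=\{x\mid s_i(x)>0\ \forall i\}$. For $x\in D$ define

$$H(x)=\sum_i\frac{g_ig_i^{\mathsf T}}{s_i(x)^2},\qquad\lambda_i(x)=\frac{g_i^{\mathsf T}H(x)^{-1}g_i}{s_i(x)^2},\qquad\Psi(x)=\frac12\log\det H(x)-\omega\sum_i\log s_i(x).$$

Then $0\le\lambda_i\le1$, $\sum_i\lambda_i=d$, and $\nabla\Psi=\sum_i(\lambda_i+\omega)g_i/s_i$.

Write $H=H(c)$, $\|u\|_H=(u^{\mathsf T}Hu)^{1/2}$ and $\|g\|_*=(g^{\mathsf T}H^{-1}g)^{1/2}$. We say that $c$ is *centered* if $\|\nabla\Psi(c)\|_*\le\omega\tau$.

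Initially the list consists of $1+x(k)$ and $2-x(k)$ for $k=1,\dots,d$, and $c=(1/2,\dots,1/2)$. This point is centered by symmetry, and $\Psi(c)\ge-d$. Since $\|y-c\|_H^2=\sum_i(1-s_i(y)/s_i(c))^2$, we always have

$$\mathcal E:=\{y\mid\|y-c\|_H\le\tau\}\subseteq D\subseteq[-1,2]^d.$$

A nonzero vector $g$ is a *$\kappa$-cut* if $\langle g,y-x^*\rangle\ge\kappa\|g\|_2$ for some $y$ in the current ellipsoid $\mathcal E$.

**Algorithm 1** Update$(g)$

1. Multiply $g$ by a power of two so that $\tau/2<\|g\|_*\le\tau$. Append $s(x)=1-\langle g,x-c\rangle$ to the list.
2. While $c$ is not centered, do the following with the current $H$ and $\Psi$.
   - Let $u$ be $H^{-1}\nabla\Psi(c)$, multiplied by a power of two so that $\omega\tau/32<\|u\|_H\le\omega\tau/16$.
   - Let $L$ be the least nonnegative integer with $4^{-L}d\operatorname{tr}H\le(\omega\tau/128)^2$.
   - Replace $c$ by $c-u$, rounded down coordinatewise to multiples of $2^{-L}$.

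Norms are compared through their squares, so all operations are rational.

### 3.2 Analysis

**Lemma 1** *Let $c,x\in D$ and $t=\|x-c\|_H$. Then*

$$\Psi(x)-\Psi(c)-\langle\nabla\Psi(c),x-c\rangle\ge\frac{\omega t^2}{2(1+t)}.$$

*If $t\le1/4$, the left-hand side is at most $4t^2$.*

*Proof* Put $u_i=1-s_i(x)/s_i(c)$ and $\lambda_i=\lambda_i(c)$. Then $\sum u_i^2=t^2$ and $\langle\nabla\Psi(c),x-c\rangle=\sum(\lambda_i+\omega)u_i$.

By the Cauchy–Binet formula, $\log\det\sum_ie^{w_i}g_ig_i^{\mathsf T}$ is the logarithm of a nonnegative combination of exponentials of linear forms in $w$. Hence it is convex in $w$. Its tangent inequality at $w_i=-2\log s_i(c)$ gives

$$\Psi(x)-\Psi(c)\ge-\sum_i(\lambda_i+\omega)\log(1-u_i).$$

The first claim follows because $-\log(1-u)\ge u+u^2/(2(1+|u|))$ for $u<1$.

Concavity of $\log\det$ gives

$$\log\det H(x)-\log\det H\le\sum_i\lambda_i\bigl((1-u_i)^{-2}-1\bigr).$$

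For $|u|\le1/4$ we have $\frac12((1-u)^{-2}-1)\le u+3u^2$ and $-\log(1-u)\le u+u^2$. This proves the second claim. □

**Lemma 2** *Suppose that $c$ is centered, and let $\Psi'$ and $D'$ be the potential and the domain after Line 1 of* Update. *Then $\Psi'(x)\ge\Psi(c)+7\omega\tau^2$ for all $x\in D'$. Moreover, Line 2 ends after $O(1)$ iterations.*

*Proof* Let $t=\|x-c\|_H$, with $H(\cdot)$ referring to the old list. We have

$$\Psi'(x)=\Psi(x)+G-\omega\log s(x),\qquad G=\frac12\log\Bigl(1+\frac{g^{\mathsf T}H(x)^{-1}g}{s(x)^2}\Bigr)\ge0.$$

Since $s(x)\le1+\tau t$, Lemma 1 yields

$$\Psi'(x)-\Psi(c)\ge\omega\Bigl(\frac{t^2}{2(1+t)}-2\tau t\Bigr)+G.$$

If $t\ge1/2$, the first term is at least $\omega t/15\ge7\omega\tau^2$. If $t<1/2$, it is at least $\omega(t^2/3-2\tau t)\ge-3\omega\tau^2$. In the latter case $H(x)\preceq4H$, and so $G\ge\frac12\log(1+\tau^2/17)\ge10\omega\tau^2$. This proves the first claim.

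In an iteration of Line 2, put $\Lambda=\|\nabla\Psi'(c)\|_*>\omega\tau$ and $t=\|u\|_H\le\Lambda/16$. The rounding error has $H$-norm at most $t/4$. Hence the new point lies in $D'$, and by Lemma 1 the potential decreases by at least

$$\Lambda t-\Lambda t/4-4(5t/4)^2\ge\Lambda t/4\ge(\omega\tau)^2/128.$$

At the old center, $\Psi'(c)\le\Psi(c)+\tau^2/2$. Together with the first claim, this bounds the number of iterations by $64/\omega^2$. □

**Theorem 2** *There is an absolute constant $K_0$ such that the following hold as long as every vector passed to* Update *is a $\kappa$-cut.*

(i) *The number of calls is at most $K_0d\log(d/\kappa)$.*

(ii) *Initially and after each call, $\|x^*-c\|_H\le K_0d\log(d/\kappa)$.*

(iii) *If $1/\kappa\le d^{O(1)}$ and the vectors have integer entries of absolute value $d^{O(1)}$, then each call takes $O(d^3\log d)$ arithmetic operations on rationals of length $d^{O(1)}$.*

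*Proof* Each appended function satisfies

$$s(x^*)=1-\langle g,y-c\rangle+\langle g,y-x^*\rangle\ge1-\tau^2+\kappa\|g\|_2,$$

and the initial functions are at least $1$ at $x^*$. Thus after $k$ calls we have $x^*\in D$ and $\operatorname{tr}H(x^*)\le(2d+k)/\kappa^2$. Consequently

$$\Psi(x^*)\le\frac d2\log\frac{2d+k}{\kappa^2}+2\omega\tau^2k.\tag{3}$$

For $k\ge1$, Lemma 2 gives $\Psi\ge-d+7\omega\tau^2k$ on all of $D$. Comparing this with (3), we obtain $k=O(d\log(d/\kappa))$, which is (i).

The same bounds give $\Psi(x^*)-\Psi(c)=O(d\log(d/\kappa))$. With $t=\|x^*-c\|_H$, Lemma 1 bounds this difference from below by $\omega((t-1)/2-\tau t)$. This proves (ii).

For (iii), note that $s_i(x^*)\le(1+t)s_i(c)$. Hence $\operatorname{tr}H\le(1+t)^2\operatorname{tr}H(x^*)\le d^{O(1)}$ between calls. Line 1 and each of the $O(1)$ iterations of Line 2 increase the trace by at most a constant factor. Also $H\succeq I/9$, and $\|\nabla\Psi(c)\|_*$ is at most twice the length of the list. Therefore $L$ and the exponents of all scaling factors are $O(\log d)$ in absolute value. So $c$ and the functions $s_i$ have dyadic coefficients with $O(\log d)$ bits. The list has $O(d\log d)$ members, and thus $H$, $H^{-1}$ and $\nabla\Psi(c)$ can be computed with $O(d^3\log d)$ operations on numbers of polynomial length. □

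### 3.3 Avoiding hyperplanes

We need a point of $\mathcal E$ that is far from each of several hyperplanes. We find one by the method of conditional expectations, using fourth moments as in Berger [1].

**Lemma 3** *In the setting of Theorem 2(iii), let $\mathcal L$ be a family of at most $M$ affine functions, $M\ge2$, each with $O(1)$ nonzero coefficients. With $O(d^3+Md\log M)$ arithmetic operations one can find $y\in\mathcal E$ such that*

$$|\ell(y)|\ge\frac{\|\nabla\ell\|_*}{800\,dM^{13}}\qquad(\ell\in\mathcal L).$$

*For rational data, all numbers have polynomial length.*

*Proof* Discard the constant functions. By Gram–Schmidt orthogonalization and scaling, find an $H$-orthogonal basis $b_1,\dots,b_d$ with $\tau/(4d)<\|b_i\|_H\le\tau/(2d)$. For each $\ell$ put $w_i=\langle\nabla\ell,b_i\rangle$ and $A=\|w\|_2$. Then $A\ge\tau\|\nabla\ell\|_*/(4d)$.

Start from $y=c$. In phase $k=0,1,\dots$ we add $40^{-k}\sum_i\zeta_ib_i$ to $y$, for some $\zeta\in\{\pm1\}^d$. Since $\sum_k40^{-k}<2$, the point stays in $\mathcal E$.

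At the start of phase $k$, give $\ell$ the weight

$$\varphi(x)=\min\{1,16/x^2\},\qquad\text{where }x=40^k\ell(y)/A$$

and $\varphi(0)=1$. Its next weight is $\varphi(40(x+Z))$, where $Z=\langle w,\zeta\rangle/A$. For uniformly random $\zeta$ we have $\mathbb EZ=\mathbb EZ^3=0$, $\mathbb EZ^2=1$ and $\mathbb EZ^4\le3$. We bound the next weight by a polynomial $q(Z)$ with $\mathbb Eq\le\frac34\varphi(x)$.

- If $|x|\ge4$, take $q=(1/25+4Z^2)/x^2$. The first term covers the case $|Z|\le|x|/2$, and otherwise the second exceeds $1$. Clearly $\mathbb Eq\le12/x^2$.
- If $|x|<4$, put $U=(x+Z)^2/(1+x^2)$ and $q=(1-U/3)^2+1/12$. If $U\le1/8$, then $q\ge1$. Otherwise the next weight is at most $128/1600<1/12$. Since $\mathbb EU=1$ and $\mathbb EU^2\le3$, we have $\mathbb Eq\le3/4$.

Fix the signs one at a time so that the conditional expectation of the sum of these polynomials does not increase. Each $q$ has degree at most four in $\langle w,\zeta\rangle$, and its coefficients are rational expressions in $\ell(y)$ and $A^2$. Its conditional expectation is found in $O(1)$ operations from the fixed partial sum and from $\sum w_i^2$ and $\sum w_i^4$ over the unfixed indices. Thus a phase takes $O(Md)$ operations on numbers of polynomial length, and it multiplies the total weight by at most $3/4$.

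After $k=\lfloor\log_{4/3}M\rfloor+1$ phases every weight is less than $1$. Since $40<(4/3)^{13}$, we then have $|\ell(y)|>4\cdot40^{-k}A\ge A/(10M^{13})$, as required. □

## 4 Strongly polynomial algorithm

We now apply Sect. 3 in $\mathbb R^W$, with $d=2n$ and with $x^*$ as in Sect. 2.

### 4.1 Parameters and working ratios

Put

$$M=32n^2,\quad\theta=\frac1{800\,dM^{13}},\quad R=R_0n^2,\quad\gamma=\frac{\theta}{6(R+2)},\quad\kappa=\frac{\gamma}{12n},\quad\eta=\frac{\gamma^2}{16}.$$

Since $\log(d/\kappa)=O(\log n+\log R_0)$, we can fix an absolute integer constant $R_0$ such that $R\ge K_0d\log(d/\kappa)$ for all $n\ge2$. We then fix an absolute constant $c_0$ such that $n^{-c_0}\le\eta/(10n)$ for all $n\ge2$. Note that $\gamma\le1/(n+1)$.

The algorithm uses the following numbers $r(a)$ in place of $\rho(a)$. If the ratios are known exactly, one may take $r=\rho$.

**Lemma 4** *Given each skew ratio to within a factor $1+n^{-c_0}$, one can compute with $O(n\log n)$ operations a function $r\colon W\to\mathbb R_{>0}$ such that, for all $a,b\in W$:*

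(R1) $r(a)r(\bar a)=1$;

(R2) $|\rho(a)-r(a)|\le\eta\,r(a)$;

(R3) *$r(a)<r(b)$ implies $\rho(a)\le\rho(b)$.*

*Proof* Put $\varepsilon=\eta/(10n)$. The data and their reciprocals estimate every $\rho(a)$ to within a factor $1+\varepsilon$. Sort these $2n$ numbers together with the number $1$. Split the list into groups wherever two consecutive numbers have quotient greater than $(1+\varepsilon)^2$. The grouping is invariant under taking reciprocals.

Let $r$ be $1$ on the group containing $1$. On each higher group let it be the smallest member, and on each lower group the largest. This gives (R1), and the gaps between groups give (R3). Finally, $r(a)$ and $\rho(a)$ differ by a factor of at most $(1+\varepsilon)^{4n+1}\le1+\eta$, which gives (R2). □

We set $r(\top)=r(\bot)=1$.

### 4.2 Partition of the signed elements

The algorithm keeps a partition $\Pi$ of $\widehat W$, and we write $a\sim b$ if $a$ and $b$ lie in the same class. We call $\Pi$ *valid* if

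(P1) $x^*$ is constant on each class, and

(P2) $a\sim\bar a$ implies $a\sim\bot$.

If (P1) holds and $a\sim\bar a$, then $x^*(a)=0$. So (P2) can always be restored by merging the class of $a$ with that of $\bot$.

For $a\in\widehat W$ define an affine function $z_a$ on $\mathbb R^W$. It is the constant $1$ if $a\sim\top$ and the constant $0$ if $a\sim\bot$. Otherwise it is the coordinate function of a fixed representative of the class of $a$. Thus $z_a(x^*)=x^*(a)$. Put

$$p_a=r(a)z_{\bar a},\qquad h_a=z_a-p_a.$$

Let $\mathcal L(\Pi)$ consist of the nonzero functions among $z_a-z_b$ and $h_a-h_b$ for $a,b\in\widehat W$. It has at most $M$ members.

**Lemma 5** *If $\Pi$ is valid, then for all $a,b\in\widehat W$,*

$$\|h_a-h_b\|=\|z_a-z_b\|+\|p_a-p_b\|,\tag{4}$$

$$|(h_a-h_b)(x^*)|=|(z_a-z_b)(x^*)|+|(p_a-p_b)(x^*)|.\tag{5}$$

*Proof* A positive coefficient of $z_a-z_b$ belongs to $z_a$. By (P2), the corresponding coefficient of $p_a$ is zero, so that of $p_b-p_a$ is nonnegative. Negative coefficients are treated symmetrically. Hence nothing cancels when $z_a-z_b$ and $p_b-p_a$ are added, which proves (4).

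Since $X^*$ is a signed set, $z_a(x^*)$ and $p_a(x^*)$ are the positive and negative parts of $h_a(x^*)$. The same holds for $b$, and (5) follows. □

**Lemma 6** *Let $\Pi$ be valid. Given $\ell\in\mathcal L(\Pi)$ with $|\ell(x^*)|<\|\ell\|/6$, one can find two distinct classes on which $x^*$ has the same value, using $O(1)$ operations and no other knowledge of $x^*$.*

*Proof* If $\ell=h_a-h_b$, let $\ell'$ be whichever of $z_a-z_b$ and $p_a-p_b$ has the larger norm. Otherwise let $\ell'=\ell$. By Lemma 5, $|\ell'(x^*)|<\|\ell'\|/3$.

If $\ell'$ is a multiple of a single nonzero $z_a$, then $x^*(a)=0$, and we take the classes of $a$ and $\bot$. Otherwise, after renaming, $\pm\ell'=sz_a-tz_b$ with $s\ge t>0$, where $z_a$ and $z_b$ are distinct and nonzero. Then $\|\ell'\|=s+t$.

- If $s\ge2t$, then $x^*(a)=1$ would give $|\ell'(x^*)|\ge s-t\ge(s+t)/3$. We take the classes of $a$ and $\bot$.
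- If $s<2t$, then $x^*(a)\ne x^*(b)$ would give $|\ell'(x^*)|\ge t>(s+t)/3$. We take the classes of $a$ and $b$. □

### 4.3 Algorithm description

We call a point $y$ *generic* if $|\ell(y)|\ge\gamma\|\ell\|$ for all $\ell\in\mathcal L(\Pi)$. The key lemma concerns a procedure Cut, which is described and analyzed in Sect. 4.4.

**Lemma 7** *Let $\Pi$ be valid and let $y\in[-1,2]^W$ be generic. Then* Cut$(y)$ *returns either a minimizer of $f$ or a nonzero integer vector $g$ such that*

$$\|g\|_2\le n^{O(1)},\qquad\langle g,y-x^*\rangle\ge\kappa\|g\|_2.$$

*It uses at most $n+1$ evaluations and $O(n^2\log n)$ arithmetic operations. Function values are only added, subtracted and compared. For rational data, all numbers have polynomial length.*

**Algorithm 2** Minimize$(f)$

1. Compute $r$ by Lemma 4. Let $\Pi$ be the partition into singletons, and initialize the procedure of Sect. 3.1.
2. Find $y\in\mathcal E$ by applying Lemma 3 to $\mathcal L(\Pi)$.
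3. If some $\ell\in\mathcal L(\Pi)$ has $|\ell(y)|<\gamma\|\ell\|$, merge the two classes given by Lemma 6, restore (P2), and go to Line 2.
4. Call Cut$(y)$. If it returns a signed set, output that set and stop. If it returns a vector $g$, call Update$(g)$ and go to Line 2.

**Theorem 3** *Let $f\colon3^V\to\mathbb R$ be an $\alpha$-bisubmodular function given by an evaluation oracle. Suppose that every skew ratio is given exactly or to within a factor $1+n^{-c_0}$. Then* Minimize$(f)$ *returns a minimizer of $f$ using $O(n^2\log n)$ evaluations and $O(n^4\log^2n)$ arithmetic operations, with absolute implied constants.*

*Function values are only added, subtracted and compared. If the given ratios and the function values are rational, every number computed has length polynomial in $n$ and in their maximum length.*

*Proof* We show by induction that $\Pi$ stays valid and that Update receives only $\kappa$-cuts. While this holds, Theorem 2(ii) gives $\|x^*-y\|_H\le R+1$ in Line 2. Lemma 3 gives $\|\nabla\ell\|_*\le|\ell(y)|/\theta$. Therefore the function $\ell$ in Line 3 satisfies

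$$|\ell(x^*)|\le|\ell(y)|+(R+1)\|\nabla\ell\|_*\le\frac{R+2}{\theta}|\ell(y)|<\frac{\|\ell\|}6.$$

So Lemma 6 applies, and the new partition is valid. In Line 4 the point $y$ is generic. By Lemma 7, Cut returns a minimizer or a $\kappa$-cut. Changing $\Pi$ does not affect earlier cuts, since neither $x^*$ nor the space $\mathbb R^W$ changes.

There are at most $2n$ merges. By Theorem 2(i), there are $O(n\log n)$ calls to Update. Hence the algorithm stops with a minimizer after $O(n\log n)$ iterations. Each iteration uses at most $n+1$ evaluations and $O(n^3\log n)$ operations, by Theorem 2(iii) and Lemmas 3 and 7. The same results bound the lengths of the numbers. Function values occur only inside Cut. □

### 4.4 Procedure Cut and proof of Lemma 7

Let $P$ be the least power of two with $P\ge64n/\gamma$.

**Algorithm 3** Cut$(y)$

1. If $z_a(y)<0$ for some $a\in W$, return $-\nabla z_a$. If $z_a(y)>1$ for some $a\in W$, return $\nabla z_a$.
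2. For each $v\in V$ choose a copy $a$ of $v$ with $h_a(y)\ge0$. Sort the chosen copies by nonincreasing $h_a(y)$ into a signed ordering $(a_1,\dots,a_n)$. For $0\le j\le n$ put $\mu_j=h_{a_j}-h_{a_{j+1}}$ and $N_j=\|\mu_j\|$.
3. Choose $T\in\{1,P^{-1},\dots,P^{-n-1}\}$ such that no $N_j$ lies in $(T/P,T]$. Put $J=\{j\mid N_j>T\}$.
4. Call $j\in J$ *parallel* if $a_j\sim a_{j+1}$, $\bar a_j\sim\bar a_{j+1}$ and $r(a_{j+1})\le2r(a_j)$. Let $K$ be the set of the other members of $J$.
5. Evaluate $f(C_j)$ for $j\in J$. Let $m$ be the least of these values and put $e_j=f(C_j)-m$. If $e_j=0$ for all $j\in K$, return an evaluated set of value $m$.
6. For $j\in K$, let $\widehat N_j$ be the power of two in $[N_j,2N_j)$, and put $E_j=(\widehat N_j/T)e_j$. Put $E=\max_{j\in K}E_j$ and $q_j=\lfloor PE_j/E\rfloor$. Return the coordinatewise floor $g$ of $\sum_{j\in K}q_j\nabla\mu_j/\widehat N_j$.

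The choice in Line 2 is possible because (R1) gives $h_{\bar a}=-h_a/r(a)$. The choice in Line 3 is possible because there are $n+2$ disjoint intervals and only $n+1$ numbers $N_j$.

Assume the hypotheses of Lemma 7, and suppose for now that the procedure passes Line 1. Then $h_a(y)\le1$ for all $a$, so every $\mu_j(y)$ is nonnegative. Since $y$ is generic and $\sum_j\mu_j$ is the constant $1$, we have

$$\mu_j(y)\ge\gamma N_j,\qquad1\le\sum_{j=0}^nN_j\le\frac1\gamma,\qquad\|p_{a_j}\|\le\frac1\gamma.\tag{6}$$

The last bound holds for $0\le j\le n+1$. It follows from the middle one, from (4), and from $p_\top=0$. Put

$$\delta=\sum_{j\notin J}N_j\le\frac{(n+1)T}{P}\le\frac{\gamma T}{32}.\tag{7}$$

In particular, $J$ is nonempty.

Break the sequence $(a_0,\dots,a_{n+1})$ between $a_j$ and $a_{j+1}$ for every $j\in J$, and call the pieces *runs*. Any two members $a,b$ of a run satisfy $\|h_a-h_b\|\le\delta$. For $j\in J$ define

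$$\nu_j=\min\{\xi(b)\mid b\text{ in the run of }a_j\}-\max\{\xi(b)\mid b\text{ in the run of }a_{j+1}\}.$$

The next lemma eliminates the prefixes that were not evaluated.

**Lemma 8** *We have $\sum_{j\in J}\nu_j\bigl(f(C_j)-f(X^*)\bigr)\le0$.*

*Proof* Let $b$ belong to the run of $\bot$. By (4), $\|z_b\|\le\delta<1$, so $z_b=0$. Then $h_b(y)\ge0$ and $z_{\bar b}(y)\ge0$ force $z_{\bar b}(y)=0$. As $y$ is generic, $z_{\bar b}$ is the zero function. Hence $\xi(b)=0$.

Now reorder each run by nonincreasing $\xi$. We can keep $\top$ first because $\xi\le1$, and we can keep $\bot$ last by the previous paragraph. Apply (2) to the resulting signed ordering. For $j\in J$ the prefix is still $C_j$, and its coefficient is $\nu_j$. For $j\notin J$ both factors of the $j$th term are nonnegative, so that term can be dropped. □

**Lemma 9** *The numbers $\nu_j$ have the following properties.*

(i) $\sum_{j\in J}\nu_j>0$.

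(ii) *$\nu_j\ge\mu_j(x^*)-\gamma N_j/4$ for $j\in K$.*

(iii) *$\nu_j\ge0$ for $j\in J\setminus K$.*

*Proof* By (R2), $|\xi(b)-h_b(x^*)|\le\eta\|p_b\|$. If $a$ and $b$ are in the same run, then $\|p_b\|\le\|p_a\|+\delta$ by (4), and hence $|\xi(b)-h_a(x^*)|\le2\delta+\eta\|p_a\|$. It follows that

$$\nu_j\ge\mu_j(x^*)-4\delta-\eta\bigl(\|p_{a_j}\|+\|p_{a_{j+1}}\|\bigr)\qquad(j\in J).\tag{8}$$

(i) By (6)–(8), $\nu_j\ge\mu_j(x^*)-\gamma/4$. Thus $\sum_{j\in J}\nu_j\ge1-\delta-(n+1)\gamma/4>0$.

(ii) Write $a=a_j$ and $a'=a_{j+1}$. We claim that $\|p_a\|$ and $\|p_{a'}\|$ are at most $N_j/\gamma$.

- If $a\not\sim a'$, then $N_j\ge1$ by (4), and the claim follows from (6).
- If $\bar a\not\sim\bar a'$, then $N_j\ge\|p_a-p_{a'}\|=\|p_a\|+\|p_{a'}\|$.
- Otherwise $z_{\bar a}\neq0$ because $N_j>0$, and $r(a')>2r(a)$ because $j$ is not parallel. Then $N_j=r(a')-r(a)\ge r(a')/2$, and the claim follows from $\gamma\le1/2$.

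So the last term of (8) is at most $2\eta N_j/\gamma=\gamma N_j/8$ in absolute value. By (7), also $4\delta\le\gamma N_j/8$.

(iii) With the same notation, $\mu_j=(r(a')-r(a))z_{\bar a}$ and $z_{\bar a}\ne0$. Since $\mu_j(y)>0$ and $z_{\bar a}(y)\ge0$, we get

$$2\delta<N_j=r(a')-r(a)\le r(a).$$

Let $b$ be in the run of $a$. By (4),

$$\|z_b-z_a\|+\|p_b-p_a\|\le\delta<\min\{1,r(a)\}.$$

This forces $b\sim a$, $\bar b\sim\bar a$ and $|r(b)-r(a)|\le\delta$. In particular $z_{\bar b}\neq0$, so $b\in W$. The same argument applies to $a'$ and any $b'$ in its run. Hence $r(b')-r(b)\ge N_j-2\delta>0$. By (P1) and (R3),

$$\xi(b)-\xi(b')=\bigl(\rho(b')-\rho(b)\bigr)x^*(\bar a)\ge0.\qquad\square$$

*Proof of Lemma 7* Suppose first that the procedure stops in Line 1. The returned vector is a unit vector. It is the gradient of a function $\ell\in\mathcal L(\Pi)$, equal to $-z_a$ or $z_a-1$, with $\ell(y)\ge\gamma$ and $\ell(x^*)\le0$. This gives the required inequality.

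Otherwise, Lemmas 8 and 9(iii) give

$$\sum_{j\in K}\nu_je_j+\bigl(m-f(X^*)\bigr)\sum_{j\in J}\nu_j\le0.\tag{9}$$

If the procedure stops in Line 5, then (9) and Lemma 9(i) imply $m=f(X^*)$.

Suppose that it reaches Line 6, and put $S=\sum_{j\in K}e_jN_j>0$. By (9) and Lemma 9(i), $\sum_{j\in K}\nu_je_j\le0$. Lemma 9(ii) and (6) then give

$$\sum_{j\in K}e_j\mu_j(x^*)\le\frac{\gamma S}4,\qquad\sum_{j\in K}e_j\mu_j(y)\ge\gamma S.$$

Let

$$u=\frac1{TE}\sum_{j\in K}e_j\nabla\mu_j=\sum_{j\in K}\frac{E_j}{E}\cdot\frac{\nabla\mu_j}{\widehat N_j}.$$

Since $TE\le2S$, we have $\langle u,y-x^*\rangle\ge3\gamma/8$. Also $\|u\|_1\le n+1$. The two roundings in Line 6 give $\|g-Pu\|_1\le(n+1)+2n\le4n$. Using $\|y-x^*\|_\infty\le2$, we obtain

$$\langle g,y-x^*\rangle\ge\frac{3\gamma P}8-8n\ge\frac{\gamma P}4,\qquad\|g\|_2\le(n+1)P+4n\le3nP.$$

Hence $g\ne0$ and $\langle g,y-x^*\rangle\ge\kappa\|g\|_2$.

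It remains to count operations. By (6), $\widehat N_j/T$ is a power of two between $1$ and $2P^{n+1}/\gamma$. So $E_j$ is obtained from $e_j$ by $O(n\log n)$ doublings. The binary digits of $q_j$ are found by long division, which takes $O(\log n)$ doublings, subtractions and comparisons. These steps and Line 5 are the only ones that involve function values. The coordinates of $g$ are polynomially bounded, so they can be found by binary search. Lines 1–4 take $O(n^2)$ operations. The total is $O(n^2\log n)$, and for rational data all these numbers have polynomial length. □

## 5 Lower bound for inexact ratios

We finally show that the precision assumed in Theorem 3 is necessary, apart from the value of the exponent. The proof hides a random set behind a truncation, as in the lower bounds of Svitkina and Fleischer [13].

**Theorem 4** *Let $0<\varepsilon\le1$. Consider a randomized algorithm that makes at most $q$ evaluations and is told only that every skew ratio is within a factor $1+\varepsilon$ of $2$. There are such weights $\alpha$ and an $\alpha$-bisubmodular function for which the algorithm finds a minimizer with probability at most $(q+2)\exp(-\varepsilon^2n/200)$.*

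*Proof* Put $w(v^+)=2$, $w(v^-)=1$ and $w(X)=\sum_{a\in X}w(a)$. Let $S$ be a signed set containing one copy of every $v$. Define $\alpha^\sigma(v)=(1+\varepsilon)w(v^\sigma)$ if $v^\sigma\in S$, and $\alpha^\sigma(v)=w(v^\sigma)$ otherwise. Each skew ratio is $2(1+\varepsilon)$ or $2/(1+\varepsilon)$, and both are at least $1$. With $B=(2/3+\varepsilon/10)n$, let

$$f_S(X)=w(X\setminus S)-(1+\varepsilon)w(X\cap S)+(2+\varepsilon)\min\{w(X\cap S),B\}.$$

The first two terms together equal $\langle u,\chi_X^\alpha\rangle$, where $u(v)=-\sigma$ for $v^\sigma\in S$. They satisfy (1) with equality, because coordinatewise

$$\chi^\alpha_X+\chi^\alpha_Y=\chi^\alpha_{X\cap Y}+\int_0^1\chi^\alpha_{X\cup_tY}\,dt.$$

The last term is monotone and submodular on $2^W$. It satisfies (1) since $X\cup_tY\subseteq X\cup Y$. Thus $f_S$ is $\alpha$-bisubmodular.

If $w(X\cap S)\le B$, then $f_S(X)=w(X)\ge0$. If $w(S)\ge(4/3-\varepsilon/10)n$, then

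$$f_S(S)\le-(1+\varepsilon)w(S)+(2+\varepsilon)B\le\varepsilon n\Bigl(-\frac23+\frac{3+2\varepsilon}{10}\Bigr)<0.$$

Choose $S$ at random, independently for each $v$, taking $v^+$ with probability $1/3$ and $v^-$ otherwise. Then $\mathbb Ew(S)=4n/3$, and $\mathbb Ew(X\cap S)\le2n/3$ for each fixed signed set $X$. Both $w(S)$ and $w(X\cap S)$ are sums of $n$ independent variables with values in $[0,2]$. By Hoeffding's inequality, a deviation of $\varepsilon n/10$ in a specified direction has probability at most $\exp(-\varepsilon^2n/200)$.

Fix the random choices of the algorithm and answer each query $X$ by $w(X)$. This determines at most $q$ queries and one output, all independent of $S$. Except with probability at most $(q+2)\exp(-\varepsilon^2n/200)$, all these sets satisfy $w(X\cap S)\le B$, and $f_S(S)<0$. In that event the algorithm behaves in the same way on $f_S$, and its output is not a minimizer. Averaging over the random choices gives a fixed $S$ with the stated property. □

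For any fixed $0<b<1/2$, Theorem 4 shows that knowing the ratios to within a factor $1+n^{-b}$ does not permit minimization with polynomially many evaluations. We have not optimized $c_0$, and the best possible exponent remains open.

## References

1. Berger, B.: The fourth moment method. SIAM J. Comput. **26**, 1188–1207 (1997)
2. Ene, A., Nguyen, H.L.: A faster strongly polynomial time algorithm for submodular function minimization. arXiv:2610.25403
3. Fujishige, S., Iwata, S.: Bisubmodular function minimization. SIAM J. Discrete Math. **19**, 1065–1073 (2005)
4. Fujishige, S., Tanigawa, S.: Polynomial combinatorial algorithms for skew-bisubmodular function minimization. Math. Program. **171**, 87–114 (2018)
5. Fujishige, S., Tanigawa, S., Yoshida, Y.: Generalized skew bisubmodularity: a characterization and a min–max theorem. Discrete Optim. **12**, 1–9 (2014)
6. Huber, A., Krokhin, A.: Oracle tractability of skew bisubmodular functions. SIAM J. Discrete Math. **28**, 1828–1837 (2014)
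7. Huber, A., Krokhin, A., Powell, R.: Skew bisubmodularity and valued CSPs. SIAM J. Comput. **43**, 1064–1084 (2014)
8. Iwata, S., Fleischer, L., Fujishige, S.: A combinatorial strongly polynomial algorithm for minimizing submodular functions. J. ACM **48**, 761–777 (2001)
9. Jiang, H.: Minimizing convex functions with rational minimizers. J. ACM **70** (2023); arXiv:2007.01445
10. Kamiyama, N.: A fully combinatorial submodular function minimization algorithm with priority updates. arXiv:2612.42215
11. Lee, Y.T., Sidford, A., Wong, S.C.: A faster cutting plane method and its implications for combinatorial and convex optimization. In: Proceedings of FOCS 2015; arXiv:1508.04874
12. McCormick, S.T., Fujishige, S.: Strongly polynomial and fully combinatorial algorithms for bisubmodular function minimization. Math. Program. **122**, 87–120 (2010)
13. Svitkina, Z., Fleischer, L.: Submodular approximation: sampling-based algorithms and lower bounds. SIAM J. Comput. **40**, 1715–1737 (2011)
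14. Vaidya, P.M.: A new algorithm for minimizing convex functions over convex sets. Math. Program. **73**, 291–341 (1996)
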